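\documentclass[sigconf]{acmart}
\setcopyright{none}
\renewcommand\footnotetextcopyrightpermission[1]{}
\usepackage{amsmath}
\usepackage{algorithm}
\usepackage{algorithmic}
\DeclareMathOperator{\mst}{mst}
\DeclareMathOperator{\Sh}{Sh}
\newcommand{\Ex}{\mathbb{E}}
\begin{document}

\title{A Short Proof of Connection Incentives in Cost Sharing with Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The nodes of an undirected graph with non-negative edge costs must split the cost of reaching a source. Each of them has a public budget and may withhold some of its edges. Zhang, Zhao, Zhang and Gu showed that their saving-based mechanism respects the budgets, collects exactly the cost of the network, and never lowers the charge of a node that stays selected while its edges are withheld or become more expensive. Their proof is a nested case analysis. We derive all four properties, with no case analysis, from the random-order form of the Shapley value and one inequality: the savings of a graph cannot grow when nodes or edges are deleted or costs are raised. We also give short proofs of their theorems for unlimited budgets.
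\end{abstract}

\maketitle

\section{Introduction}
When several agents obtain a service from one source through a network, they have to agree on who pays for the links~\cite{claus,bird}. An agent that relays the service to others also has some control over the network. If withholding a link lowers its bill, it will do so, and the others may face a higher cost or lose the service.

Zhang, Zhao, Zhang and Gu~\cite{zzzg} gave two mechanisms that remove this incentive. The average marginal cost mechanism (AMCM) is meant for agents who can pay any amount, and the saving-based cost sharing mechanism (SCSM) for agents with public budgets. Their main result is that SCSM is truthful, budget feasible, budget balanced and cost monotonic~\cite[Theorems 5.3--5.6]{zzzg}. Here truthfulness and cost monotonicity compare two situations in both of which the agent is served.

Their proof follows the marginal contribution of an agent to a coalition. For truthfulness, it first asks whether a misreport changes the set of served agents. It then separates three effects that the agent can have on a coalition, and splits two of them again. Budget feasibility goes through the three cases once more, and cost monotonicity has cases of its own.

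\emph{Our contribution:} We prove the same result, in the same generality, without any of these cases. We regard the savings as a function of a graph and show that this function is monotone (Lemma~\ref{lem}). Cutting an edge, raising a cost and removing an agent from a coalition all make a graph worse, so this one lemma yields truthfulness, cost monotonicity and budget feasibility. We also average over orderings of all agents, served or not. A change in the served set then needs no separate treatment, which avoids an incorrect step of the original argument (see the end of Section~\ref{limited}). The same averaging gives short proofs of the remaining theorems of~\cite{zzzg}, which concern AMCM. The proof for SCSM uses only Sections~\ref{model} and~\ref{limited}, and no proof relies on a cited result.

\section{Related Work}
Sharing the cost of a spanning tree goes back to Claus and Kleitman~\cite{claus} and Bird~\cite{bird} (see~\cite{survey} for a survey of the cooperative approach).

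One line of work studies strategic agents. Berganti\~nos and Lorenzo~\cite{bl} examined Nash equilibria under budget restrictions. The two mechanisms considered here first appeared in~\cite{early}, an earlier version of~\cite{zzzg} with essentially the same case analysis. Zhang \textit{et al.}~\cite{private} treated private valuations with different mechanisms. We keep two ideas from the proofs in~\cite{early,zzzg}. For AMCM, we ask whether a cheapest tree passes through the deviating node. For SCSM, we bound the cost of attaching further nodes by the edges through which they were selected. That estimate appears there within the case analysis, and Lemma~\ref{lem} is a general form of it. The paper~\cite{early} also remarks, without proof, that one random ordering suffices for AMCM.

Another line studies the Shapley value~\cite{shapley} of cooperative games. A player's value is monotone in its marginal contributions~\cite{young}, and it does not change when null players are removed~\cite{derks}. Myerson~\cite{myerson} observed that deleting a link affects only the coalitions that contain its endpoints, and that in a superadditive game neither endpoint gains from the deletion. The same reasoning makes the Kar solution~\cite{kar} cost monotonic (see~\cite{dk}). Our proof for SCSM follows this pattern. The formula for the Shapley value on a tree (Theorem~\ref{tree}) is classical; see Littlechild and Owen~\cite{lo} for paths and Megiddo~\cite{megiddo} for trees.

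Thus the mechanisms, the theorems and the facts about the Shapley value are all known. What we add is the reduction to one comparison between graphs. We know of no proofs for SCSM other than those in~\cite{early,zzzg}.

\section{The Model}
\label{model}
We use the model of~\cite{zzzg}. A finite undirected graph has node set $V\cup\{s\}$, where $s$ is the source, and each edge $e$ has a cost $c_e\ge 0$. Node $i\in V$ has a public budget $B_i>0$. Its \emph{type} $\theta_i$ is the set of edges at $i$, and it \emph{reports} a subset $\theta_i'\subseteq\theta_i$. The source reports all its edges. The \emph{reported graph} $H$ has node set $V\cup\{s\}$ and keeps the edges reported by both endpoints. Both mechanisms see the reports only through $H$, so we take $H$ as their input.

\begin{definition}
A \emph{mechanism} maps $H$ to a set $g(H)\subseteq V$ of selected nodes, a set $f(H)$ of edges of $H$ joining them to $s$, and cost shares $x_i(H)\in\mathbb{R}$, with $x_i(H)=0$ for $i\notin g(H)$.
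\end{definition}

\begin{definition}
A mechanism is
\begin{itemize}
\item \textbf{truthful} if, for any reports of the others, replacing $\theta_i$ by $\theta_i'\subseteq\theta_i$ does not lower $x_i$, provided that $i$ is selected under both reports;
\item \textbf{budget feasible} if $x_i(H)\le B_i$ for all $H$ and $i$;
\item \textbf{cost monotonic} if, for fixed reports, raising the cost of an edge at $i$ does not lower $x_i$, provided that $i$ is selected before and after;
\item \textbf{budget balanced} if $\sum_{i\in V}x_i(H)=\sum_{e\in f(H)}c_e$ for all $H$;
\item \textbf{positive} if $x_i(H)\ge0$ for all $H$ and $i$.
\end{itemize}
\end{definition}

All graphs below contain $s$ and carry non-negative costs. We write $H[S]$ for the subgraph of $H$ induced by $S\cup\{s\}$, and $\mst$ for the cost of a minimum spanning tree. We write $H'\preceq H$ if $H'$ is obtained from $H$ by deleting nodes, deleting edges and raising costs (possibly none of these). We say that $H'$ \emph{weakens $H$ at $i$} if no node is deleted and only edges at $i$ are affected. A misreport by $i$ and a cost increase at $i$ are both of this kind. Hence truthfulness and cost monotonicity both follow from
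\begin{equation}
\label{local}
\begin{gathered}
x_i(H)\le x_i(H')\quad\text{whenever $H'$ weakens $H$ at $i$}\\
\text{and } i\in g(H)\cap g(H').
\end{gathered}
\end{equation}

Finally, let $N\subseteq V$ and $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. The Shapley value of $i\in N$ is
\[
\Sh_i(N,v)=\sum_{S\subseteq N\setminus\{i\}}\frac{|S|!\,(|N|-|S|-1)!}{|N|!}\bigl(v(S\cup\{i\})-v(S)\bigr).
\]
Order \emph{all} of $V$ uniformly at random, and let $P_i$ be the set of nodes before $i$. The induced order on $N$ is uniform, so the weight of $S$ above is the probability that $P_i\cap N=S$. Therefore
\begin{equation}
\label{order}
\Sh_i(N,v)=\Ex\bigl[v((P_i\cup\{i\})\cap N)-v(P_i\cap N)\bigr].
\end{equation}
For each ordering these differences telescope, so
\begin{equation}
\label{sum}
\sum_{i\in N}\Sh_i(N,v)=v(N).
\end{equation}

\section{Cost Sharing with Unlimited Budget}
Budgets play no role in this section. Algorithm~\ref{amcm} restates the first mechanism of~\cite{zzzg}. As in that paper, a coalition may reach the source through nodes outside it.

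\begin{algorithm}[htb]
\caption{AMCM~\cite{zzzg} on a reported graph $H$}
\label{amcm}
\begin{algorithmic}[1]
\STATE Let $g(H)$ be the set of nodes of $V$ in the component of $s$, and $f(H)$ a minimum spanning tree of this component.
\STATE For $S\subseteq g(H)$, let $v_H(S)$ be the least cost of a tree in $H$ that contains $S\cup\{s\}$.
\STATE Charge $x_i(H)=\Sh_i(g(H),v_H)$ to each $i\in g(H)$.
\end{algorithmic}
\end{algorithm}

\begin{example}
\label{ex1}
Take the triangle with $c_{(s,1)}=5$, $c_{(s,2)}=3$ and $c_{(1,2)}=1$. Then $v_H(\{1\})=v_H(\{1,2\})=4$ and $v_H(\{2\})=3$, so the shares are $(5/2,3/2)$.
\end{example}

\subsection{Properties of AMCM}
\begin{theorem}
AMCM is truthful and cost monotonic.
\end{theorem}
\begin{proof}
Let $H$, $H'$ and $i$ be as in~\eqref{local}. Fix an ordering of $V$, and put $S=P_i\cap g(H)$ and $S'=P_i\cap g(H')\subseteq S$. By~\eqref{order}, it suffices to show that
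\[
v_H(S\cup\{i\})-v_H(S)\le v_{H'}(S'\cup\{i\})-v_{H'}(S').
\]
Both sides are non-negative, since a tree that contains a set contains its subsets. Let $T$ be a tree attaining $v_H(S)$. If $T$ contains $i$, the left side is zero. Otherwise $T$ is also a tree of $H'$, with the same cost, so $S'=S$ and $v_{H'}(S)\le v_H(S)$. Moreover $v_{H'}(S\cup\{i\})\ge v_H(S\cup\{i\})$ because $H'\preceq H$. The inequality follows.
\end{proof}

\begin{theorem}
AMCM is budget balanced and positive.
\end{theorem}
\begin{proof}
By~\eqref{sum}, the shares add up to $v_H(g(H))$, which is the cost of $f(H)$. They are non-negative because $v_H$ is monotone under inclusion.
\end{proof}

The next theorem is~\cite[Theorem 4.7]{zzzg}: on a tree, AMCM agrees with the rule of Claus and Kleitman~\cite{claus}.

\begin{theorem}
\label{tree}
Suppose that $H$ is a tree, and let $D_e$ be the set of nodes whose path to $s$ uses the edge $e$. Then AMCM charges
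\[
x_i(H)=\sum_{e:\,i\in D_e}\frac{c_e}{|D_e|}.
\]
\end{theorem}
\begin{proof}
The value $v_H(S)$ is the sum of $c_e$ over the edges $e$ for which $D_e$ meets $S$. So in~\eqref{order}, node $i$ pays for $e$ exactly when it is the first member of $D_e$ in the ordering. For $i\in D_e$, this has probability $1/|D_e|$.
\end{proof}

\section{Cost Sharing with Limited Budget}
\label{limited}
With budgets, the mechanism must first decide whom to serve. Algorithm~\ref{select} does this on any graph $K$ whose nodes lie in $V\cup\{s\}$. It condenses~\cite[Algorithm 2]{zzzg}, whose output for a coalition $S$ is $R(H[S])$ in our notation.

\begin{algorithm}[htb]
\caption{Selection~\cite{zzzg} on a graph $K$}
\label{select}
\begin{algorithmic}[1]
\STATE Start with $N=\{s\}$.
\WHILE{some edge $(p,j)$ has $p\in N$, $j\notin N$ and $c_{(p,j)}\le B_j$}
\STATE Take a cheapest such edge, call it the \emph{entry edge} of $j$, and add $j$ to $N$.
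\ENDWHILE
\STATE \textbf{return} $R(K)=N\setminus\{s\}$
\end{algorithmic}
\end{algorithm}

The \emph{savings} of $K$ are
\[
W(K)=\sum_{j\in R(K)}B_j-\mst\bigl(K[R(K)]\bigr).
\]
Here the tree uses only the selected nodes and the source. This is the convention of~\cite[proof of Theorem 5.3]{zzzg}, and it is explicit in~\cite[Algorithm 3]{early}. SCSM charges each selected node its budget less its Shapley share of the savings (Algorithm~\ref{scsm}).

\begin{algorithm}[htb]
\caption{SCSM~\cite{zzzg} on a reported graph $H$}
\label{scsm}
\begin{algorithmic}[1]
\STATE Let $g(H)=R(H)$, and let $f(H)$ be a minimum spanning tree of $H[g(H)]$.
\STATE For $S\subseteq g(H)$, let $w_H(S)=W(H[S])$.
\STATE Charge $x_i(H)=B_i-\Sh_i(g(H),w_H)$ to each $i\in g(H)$.
\end{algorithmic}
\end{algorithm}

\begin{example}
\label{ex2}
In Example~\ref{ex1}, let $B_1=6$ and $B_2=1$, so that AMCM exceeds the budget of node~2. Node~1 enters through $(s,1)$, and then node~2 enters through $(1,2)$. The tree that is built consists of $(s,2)$ and $(1,2)$. We get $w_H(\{1\})=1$, $w_H(\{2\})=0$ and $w_H(\{1,2\})=3$, so SCSM charges $(4,0)$. If node~1 cuts $(1,2)$, it alone is selected and it pays $5$.
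\end{example}

\subsection{Properties of SCSM}
Call a path $s=u_0,u_1,\dots,u_k$ \emph{affordable} if $c_{(u_{t-1},u_t)}\le B_{u_t}$ for $1\le t\le k$. Then $R(K)\cup\{s\}$ is the set of nodes that lie on affordable paths of $K$. Indeed, the entry edges trace such a path to each selected node, and Algorithm~\ref{select} cannot stop while an affordable path leaves $N$.

In particular, no affordable path of $H[S]$ uses a node of $V\setminus g(H)$. So $H[S]$ and $H[S\cap g(H)]$ have the same selected nodes, and
\begin{equation}
\label{null}
W(H[S])=w_H(S\cap g(H))\qquad\text{for all } S\subseteq V.
\end{equation}
By~\eqref{order}, every $i\in g(H)$ therefore pays
\begin{equation}
\label{pay}
x_i(H)=B_i-\Ex\bigl[W(H[P_i\cup\{i\}])-W(H[P_i])\bigr].
\end{equation}
The set $g(H)$ no longer appears on the right. It remains to compare savings.

\begin{lemma}
\label{lem}
If $K'\preceq K$, then $W(K')\le W(K)$.
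\end{lemma}
\begin{proof}
Put $R=R(K)$ and $R'=R(K')$. A path that is affordable in $K'$ is affordable in $K$, so $R'\subseteq R$. Take a minimum spanning tree of $K'[R']$, and add the entry edge in $K$ of each $j\in R\setminus R'$. All these edges lie in $K[R]$. They connect $R$ to $s$, because each entry edge leads to a node that was in $N$ earlier, so following them from $R\setminus R'$ we reach $R'\cup\{s\}$. The tree costs no more in $K$ than in $K'$, and the entry edge of $j$ costs at most $B_j$. Hence
\[
\mst(K[R])\le\mst(K'[R'])+\sum_{j\in R\setminus R'}B_j,
\]
which rearranges to $W(K')\le W(K)$.
\end{proof}

The next three theorems together form the main result of~\cite{zzzg}.

\begin{theorem}
SCSM is truthful and cost monotonic.
\end{theorem}
\begin{proof}
Let $H$, $H'$ and $i$ be as in~\eqref{local}. For every ordering,
\[
H'[P_i]=H[P_i]\quad\text{and}\quad H'[P_i\cup\{i\}]\preceq H[P_i\cup\{i\}].
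\]
Lemma~\ref{lem} and~\eqref{pay} give $x_i(H)\le x_i(H')$.
\end{proof}

\begin{theorem}
SCSM is budget feasible.
\end{theorem}
\begin{proof}
Since $H[P_i]\preceq H[P_i\cup\{i\}]$, Lemma~\ref{lem} and~\eqref{pay} give $x_i(H)\le B_i$ for each selected $i$. The other nodes pay nothing.
\end{proof}

\begin{theorem}
SCSM is budget balanced.
\end{theorem}
\begin{proof}
By~\eqref{sum}, and by~\eqref{null} with $S=V$, the shares add up to $\sum_{i\in g(H)}B_i-W(H)=\mst(H[g(H)])$, which is the cost of $f(H)$.
\end{proof}

We close with a comment on the original argument. When a misreport shrinks the selected set, part~(2) of the proof of~\cite[Theorem 5.3]{zzzg} compares the two Shapley sums term by term and asserts that no term increases. But the two sums have different weights. In Example~\ref{ex2}, the term for $S=\emptyset$ in the Shapley value of node~1 rises from $1/2$ to $1$ when that node cuts $(1,2)$. The theorem is unaffected, and the difficulty does not arise with~\eqref{pay}, where both reports are evaluated on the same orderings.

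\section{Conclusions}
We have reproved all the theorems of~\cite{zzzg}. For SCSM, truthfulness, cost monotonicity and budget feasibility are three uses of the monotonicity of savings, and budget balance is a telescoping sum. Since these arguments treat one ordering at a time, the four properties also hold if the expectation in~\eqref{pay} is taken over any distribution on orderings that does not depend on the reports or the costs. We have not addressed the question, raised in~\cite{zzzg}, of describing all mechanisms with these properties.

\end{document}
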